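# The Norm Decides Whether a Stable Flow-Matching Sampler Can Reason

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) proved that vanilla flow matching with a bounded, Lipschitz, constant-depth backbone has constant reasoning depth, whichever $\ell_p$ norm defines the Lipschitz condition. That condition limits how fast trajectories separate. It also limits how fast they merge, although a model of a task with a unique answer should merge them quickly. We ask whether the first limit, *stability*, is enough to cause the collapse. The answer depends on the norm. For $\mathsf{AC}^0$ backbones we prove, unconditionally, that stability in a fixed $\ell_p$ norm forces the collapse if and only if $1<p<\infty$. In the maximum norm, a vanilla sampler that never increases the distance between two states decides all of $\mathsf{P/poly}$, and it matches self-conditioning step for step up to a constant factor. Between these regimes the exponent of the norm is the reasoning depth: for $2\le p\le\mathrm{poly}(m)$, stable $\mathsf{TC}^0$ backbones decide exactly the languages with polynomial-size majority circuits of depth $O(p)$.

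## 1 Introduction

A flow-matching sampler (Lipman et al., 2023) calls its backbone $K$ times in sequence, so one might expect it to carry out $K$ steps of reasoning. Zhang et al. (2026) showed that it does not when the velocity is bounded and $O(1)$-Lipschitz: the sampler then decides only languages in the backbone's own circuit class. They also showed that self-conditioning (Chen et al., 2023) lifts the same backbones to $\mathsf{P/poly}$. Both results hold in every $\ell_p$ norm.

However, the Lipschitz hypothesis combines two restrictions. It bounds *expansion*, so that an error grows by at most a factor $\mathrm e^L$. It also bounds *contraction*, and this is at odds with the training target. If a problem has a unique solution image $y$, the exact velocity is $(y-x)/(1-t)$. This field has Lipschitz constant $K$ at the last step, yet it never separates two trajectories. We therefore ask:

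> *Must a vanilla sampler be shallow if it takes small steps and amplifies errors at a bounded rate?*

We show that the choice of norm, which makes no difference under the Lipschitz hypothesis, decides this question. Table 1 lists the resulting classes.

| Stable in $\ell_p$ for | $\mathsf{AC}^0$ backbone | $\mathsf{TC}^0$ backbone |
|---|---|---|
| $p=1$ | strictly more than $\mathsf{AC}^0$ | not determined |
| fixed $1<p<\infty$ | exactly $\mathsf{AC}^0$ | exactly $\mathsf{TC}^0$ |
| $2\le p(m)\le\mathrm{poly}(m)$ | at most depth $O(p)$ | exactly depth $O(p)$ |
| $p=\infty$ | exactly $\mathsf{P/poly}$ | exactly $\mathsf{P/poly}$ |

*Table 1: Power of bounded, stable vanilla samplers with polynomially many steps, on inputs of length $m$.*

We make three contributions.

- **Collapse without a Lipschitz bound.** For $1<p<\infty$, stability alone confines the sampler to its backbone's class. The field may be arbitrarily stiff or discontinuous (§3.1).
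- **Depth without amplification.** In $\ell_\infty$, a bounded, time-independent field with nonexpansive Euler steps evaluates any depth-$d$ circuit in $O(d)$ steps. It tolerates adversarial velocity errors of constant size (§3.2).
- **The dependence on the norm.** For $p\ge2$ the attainable depth is $\Theta(p)$. The collapse also fails at $p=1$, through a different mechanism (§3.3).

## 2 Preliminaries

We recall the model of Zhang et al. (§2.1) and then define stability (§2.2).

### 2.1 Background

**Flow matching.** Let $\delta=2^{-b}$ and $F_b=\delta\mathbb Z$, and let $\operatorname{round}_b$ round to $F_b$. On input $w\in\{0,1\}^m$, the sampler VanillaFM draws $x_0\in(F_b\cap[-1,1])^n$ from a prior independent of $w$. With $t_i=\operatorname{round}_b(i/K)$, it computes
$$x_{i+1}=x_i+\operatorname{round}_b\big((t_{i+1}-t_i)\,u(x_i,t_i;w)\big),\qquad 0\le i<K.$$
Given a language $\mathcal L$, put $\sigma=1$ if $w\in\mathcal L$ and $\sigma=-1$ otherwise. The model $u$ *accepts* $\mathcal L$ if, for every $w$ and with probability one, $\sigma\,(x_K)_j\ge1$ for all $j$. All our results hold for every prior.

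**Circuit complexity.** We write $\mathsf{AC}[d]$ for the languages with non-uniform, polynomial-size, unbounded-fan-in Boolean circuits of depth $O(d(m))$. The class $\mathsf{TC}[d]$ also allows majority gates. Throughout, $\mathsf D$ is $\mathsf{AC}$ or $\mathsf{TC}$, and $\mathsf D^0=\mathsf D[1]$.

### 2.2 Theoretical Setup and Notation

**Stable fields.** A *field* is a real map $f(x,t;w)\in\mathbb R^n$. It is *$B$-bounded* if $\|f\|_\infty\le B$. It is *$L$-stable in $\ell_p$*, for $L\ge0$, if for each fixed $t$ and $w$,
$$\|x-y-s(f(x)-f(y))\|_p\ \ge\ (1-sL)\,\|x-y\|_p\qquad\text{for all }x,y\text{ and }s>0.$$
This is the standard one-sided Lipschitz condition (Kato, 1967). For $p=2$ it reads $\langle f(x)-f(y),x-y\rangle\le L\|x-y\|_2^2$. For smooth fields it says that the flow over any time interval of length $\tau$ is $\mathrm e^{L\tau}$-Lipschitz.

Every $L$-Lipschitz field is $L$-stable. The field $(y-x)/(1-t)$ is $0$-stable in every $\ell_p$, and it remains so when its coordinates are clipped to $[-B,B]$.

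**Models.** A model $u$ *implements* a $B$-bounded field $f$ if $\|u-f\|_\infty\le\delta$ at all grid points with $\|x\|_\infty\le B+2$. The parameters are *admissible* if $n,K\le\mathrm{poly}(m)$ and
$$\log_2K+c_0\le b=O(\log m),$$
where $c_0=c_0(B,L)$ is a sufficiently large constant.

The class $\mathsf{Stable}_p(\mathsf D^0)$ consists of the languages accepted under VanillaFM, with admissible parameters, by a $\mathsf D^0$ model that implements a $B$-bounded field that is $L$-stable in $\ell_p$. Here $B$ and $L$ are constants, while $p$ may depend on $m$.

## 3 The Norm Determines the Reasoning Depth

We first extend the collapse to stable fields (§3.1). We then show that it fails in the maximum norm (§3.2) and determine how it depends on $p$ (§3.3).

### 3.1 Stability in a Smooth Norm Forces Constant Depth

**Theorem 1 (Upper bound for stable samplers).** *For every fixed $1<p<\infty$, we have $\mathsf{Stable}_p(\mathsf D^0)=\mathsf D^0$. For every $2\le p(m)<\infty$, we have $\mathsf{Stable}_p(\mathsf D^0)\subseteq\mathsf D[p]$.*

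The proof is in Appendix A.2. Picard iteration is unavailable, because nearby states can have very different velocities. We instead freeze the state over each of a few time windows. The resulting velocity error may be large, but stability bounds its component along the gradient of the distance between the two states. Smoothness of the norm keeps that gradient nearly constant during a window.

The proof evaluates $f$ only at grid points, so it also covers the $\ell_p$-Lipschitz models of Zhang et al. Their separation between the two samplers therefore extends to all bounded models that are stable in the Euclidean norm.

### 3.2 Stability in the Maximum Norm Allows Full Depth

**Theorem 2 (Lower bound for nonexpansive samplers).** *Suppose $\mathcal L$ has polynomial-size $\mathsf D$-circuits of depth $d$. There is a $10$-bounded, time-independent field $f$ with the following properties for all admissible parameters with $K\ge640d$.*

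*(a) A $\mathsf D^0$ model implements $f$ and accepts $\mathcal L$ under VanillaFM.*

*(b) The Euler step $x\mapsto x+f(x;w)/K$ is nonexpansive in $\ell_\infty$.*

*(c) Every sequence $x_{i+1}=x_i+(f(x_i;w)+\xi_i)/K$ with $\|x_0\|_\infty\le1$ and all $\|\xi_i\|_\infty\le1$ ends with the correct verdict and margin $1$.*

*In particular, $\mathsf{Stable}_\infty(\mathsf D^0)=\mathsf{P/poly}$.*

Unrolling $K\le\mathrm{poly}(m)$ self-conditioned steps gives a circuit of depth $O(K)$. So whatever self-conditioning decides in $K$ steps, a nonexpansive vanilla sampler decides in $O(K)$ steps.

The reason is that a coordinate-wise speed limit costs almost nothing in $\ell_\infty$. Write $\operatorname{clip}(\cdot\,;c)$ for truncation of each coordinate to $[-c,c]$.

**Lemma 1 (Speed limits).** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $(1-\varepsilon)$-Lipschitz in $\ell_\infty$, with $0<\varepsilon\le1$ and fixed point $x^*$. Let $K\ge M\ge40/\varepsilon$ and*
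$$f(x)=\operatorname{clip}\big(M(\Phi(x)-x);10\big).$$

*(a) The map $x\mapsto x+f(x)/K$ is nonexpansive in $\ell_\infty$.*

*(b) If $x_{i+1}=x_i+(f(x_i)+\xi_i)/K$ and $\|\xi_i\|_\infty\le1$ for all $i$, then*
$$\|x_i-x^*\|_\infty\le\max\{1/4,\ \|x_0-x^*\|_\infty-9i/K\}.$$

*(c) If $\|\Phi(x)-\Phi(y)\|_p^p\le\Lambda\|x-y\|_p^p$ for all $x,y$, then $f$ is $(M\Lambda/p)$-stable in $\ell_p$.*

Appendix A.3 proves the lemma and applies it to a contraction whose fixed point records every gate value.

### 3.3 The Exponent of the Norm Is the Depth

**Theorem 3 (Exact characterization).** *For every $2\le p(m)\le\mathrm{poly}(m)$, we have $\mathsf{Stable}_p(\mathsf{TC}^0)=\mathsf{TC}[p]$.*

See Appendix A.4. To use Lemma 1(c) we need a constant $\Lambda$, although one gate may influence polynomially many others. We obtain it by storing the gate values in an error-correcting code.

For $p=\log_2n$, the $\ell_p$ and $\ell_\infty$ norms differ by a factor of at most two. Stability in the first nevertheless confines the sampler to $\mathsf{TC}^1$, while stability in the second allows $\mathsf{P/poly}$.

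At $p=1$, Lemma 1(c) gives a stability constant proportional to the depth. A different construction is needed.

**Theorem 4 (No collapse in $\ell_1$).** $\mathsf{Stable}_1(\mathsf{AC}^0)\not\subseteq\mathsf{AC}^0$.

The construction (Appendix A.5) follows a chain of pointers, each stored at a finer scale than the one before. A bounded supply of velocity passes along the chain. Each stage spends what it needs to pull the state toward its target, and the remainder drives the output. A perturbation can divert the supply only while it is being repaired, which gives stability in $\ell_1$.

Since parity is not in $\mathsf{AC}^0$, Theorems 1, 2 and 4 give a complete dichotomy.

**Corollary 1.** *For fixed $p\in[1,\infty]$, $\mathsf{Stable}_p(\mathsf{AC}^0)=\mathsf{AC}^0$ if and only if $1<p<\infty$.*

### 3.4 Extension to Exponentially Many Steps

With exponentially many steps, time-independent self-conditioned models reach $\mathsf{PSPACE/poly}$ (Zhang et al., 2026, Theorem 2). The samplers of Theorem 2 are unlikely to match this.

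**Proposition 1.** *Let $n,b\le\mathrm{poly}(m)$ and $b\ge\log_2K+c_0$, so that $K$ may be exponential. Suppose a polynomial-size model accepts $\mathcal L$ and implements an $O(1)$-bounded, time-independent field whose Euler step is nonexpansive in $\ell_\infty$. Then $\mathcal L\in\mathsf{NP/poly}\cap\mathsf{coNP/poly}$.*

See Appendix B. Such samplers cannot decide all of $\mathsf{PSPACE}$ unless the polynomial hierarchy collapses (Yap, 1983).

## 4 Related Work

**Expressiveness of samplers.** The closest work is Zhang et al. (2026), whose computational model we use and who ask for alternative regularity conditions. Their Proposition 4 simulates depth $d$ with an $O(d)$-Lipschitz vanilla model. That model amplifies its verdict at rate $\Theta(d)$, so it is not $O(1)$-stable. Liu (2025) contrasts exact diffusion models with unrestricted ones. Kawamura (2010) obtains hardness for Lipschitz equations by reading exponentially small digits, whereas our margins are constant. Yoo et al. (2026) interpret self-conditioning as a fixed-point iteration. Lemma 1 shows that a vanilla sampler can run such an iteration when it contracts in $\ell_\infty$.

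**Parallel simulation.** Shih et al. (2023) parallelize samplers by Picard iteration. Gonzalez et al. (2025) connect parallel evaluation to a negative Lyapunov exponent per step. Our hypothesis only bounds that exponent by $O(1/K)$, which is the boundary of their regime. Kou and Wang (2026) prove oracle lower bounds for parallel diffusion sampling without a stability requirement.

**Sources of the techniques.** Stéphanovitch (2026) proves one-sided Lipschitz estimates for exact flow-matching fields. The estimate behind Theorem 1 is the classical analysis of Euler's method under that condition (Donchev and Farkhi, 1998). Proposition 1 uses the recursion of Crandall and Liggett (1971) and Kobayashi (1975). Encoding circuits in Bellman-type equations goes back to Papadimitriou and Tsitsiklis (1987). The code in Theorem 3 follows Alon et al. (1992) and Goldwasser et al. (2007). Theorem 4 draws on the chain of hidden targets of Nemirovski (1994), and on the link between conservation and $\ell_1$-nonexpansiveness (Crandall and Tartar, 1980).

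## 5 Conclusion and Discussion

Small steps and bounded error growth make a sampler shallow in the Euclidean norm. In the maximum norm they allow depth proportional to the number of steps, up to any polynomial. Evidence that a sampler is stable therefore bears on its reasoning depth only once the norm is specified.

These results concern expressiveness and do not show that training finds the constructed fields. The constant in Theorem 1 grows exponentially with $L$, and we do not claim that this is optimal. We leave open the exact class at $p=1$, and whether Proposition 1 holds for time-dependent fields.

## A Proofs of the Main Theorems

### A.1 Conventions and Preliminary Facts

We assume that $m$ is large, suppress $w$, and write $a_+=\max\{a,0\}$. For upper bounds we hardwire one initial state of positive probability.

**Circuit facts.** On numbers of $O(\log m)$ bits, $\mathsf{AC}^0$ circuits can do the following (Ajtai and Ben-Or, 1984; Ajtai, 1993; Vollmer, 1999):

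- evaluate any function of $O(\log m)$ bits by a table, and try all $O(\log m)$-bit guesses in parallel;
- take the minimum or maximum of polynomially many numbers;
- add polylogarithmically many numbers exactly;
- count up to a polylogarithmic bound among polynomially many bits, and hence list a marked set of that size;
- approximate the mean of polynomially many numbers from a fixed bounded interval to any constant accuracy.

$\mathsf{TC}^0$ circuits can also add and sort polynomially many numbers exactly.

**Rounding.** Since $|K(t_{i+1}-t_i)-1|\le K\delta$, a model implementing a $B$-bounded field gives
$$x_{i+1}=x_i+\tfrac1K\big(f(x_i,t_i)+\xi_i\big),\qquad \|\xi_i\|_\infty\le(B+3)K\delta\le1.\tag{1}$$
By induction, the run stays in the box $\|x\|_\infty\le B+2$.

**A test for stability.** If $x\mapsto x+hf(x)$ is $(1+hL)$-Lipschitz for some $h>0$, then $f$ is $L$-stable in the same norm. Indeed, with $z=x-y$ and $g=f(x)-f(y)$,
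$$(h+s)\|z\|\le h\|z-sg\|+s\|z+hg\|\le h\|z-sg\|+s(1+hL)\|z\|.$$

**Broadcasting a verdict.** Let $K$ be even and let $I$ be a set of coordinates. Suppose that at step $K/2$ we have $\|x\|_\infty\le2$ and $\sigma\operatorname{mean}_I(x)\ge1/8$. For $t\ge1/2$, use the field
$$\operatorname{clip}(80\operatorname{mean}_I(x);10)\,\mathbf 1.\tag{2}$$
By (1) and induction, each remaining step increases every $\sigma x_j$ by at least $9/K$. The run therefore ends with the correct verdict and margin $1$. The field (2) is $80(n/|I|)^{1/p}$-Lipschitz in $\ell_p$.

### A.2 Proof of Theorem 1

The field $3\sigma\mathbf 1$ shows that $\mathsf D^0\subseteq\mathsf{Stable}_p(\mathsf D^0)$. We prove the upper bounds.

**The potential.** Put $\|z\|=n^{-1/p}\|z\|_p\le\|z\|_\infty$ and $\omega=\min\{p,2\}$. Let $\Psi(z)=\|z\|^\omega/\omega$, with derivative $J(z)$. In the dual norm,
$$\|J(z)\|_*=\|z\|^{\omega-1},\qquad \|J(z)-J(z')\|_*\le2p\,\|z-z'\|^{\omega-1}.\tag{3}$$
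For $p\ge2$, the inequality follows from the $(p-1)$-smoothness of $\frac12\|\cdot\|_p^2$ (Ball et al., 1994). For $p<2$, it follows coordinate-wise, since $a\mapsto\operatorname{sgn}(a)|a|^{p-1}$ is $(p-1)$-Hölder with constant $2$. Differentiating the stability condition at $s=0$ gives
$$\langle J(x-y),f(x,t)-f(y,t)\rangle\le L\|x-y\|^\omega.\tag{4}$$

**The circuit.** Let $N$ be an integer and $\eta\in(0,1)$ a constant, both chosen below. Take $c_0$ large enough that $(B+3)K\delta\le\eta$. If $K<N$, unroll the sampler in depth $O(N)$. Otherwise, split the steps into at most $N$ consecutive windows $W_k$, each with at most $2K/N$ steps.

Start from $Y_0=x_0$. In round $k$, evaluate $u(Y_k,t_i)$ for all $i\in W_k$ in parallel. Approximate their mean to within $\eta/2$ in each coordinate, multiply by $|W_k|/K$, round, and add the result to $Y_k$. This takes constant depth and yields
$$Y_{k+1}=Y_k+\frac1K\sum_{i\in W_k}\big(f(Y_k,t_i)+\zeta_k\big),\qquad \|\zeta_k\|_\infty\le\frac\eta2+\delta+\frac{K\delta}2\le\eta.$$

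**The error.** Define piecewise linear curves $x(\tau)$ and $y(\tau)$ starting at $x_0$. For $i\in W_k$ and $\tau\in(i/K,(i+1)/K)$, set
$$\dot x=f(x_i,t_i)+\xi_i,\qquad \dot y=f(Y_k,t_i)+\zeta_k.$$
These curves pass through the points $x_i$ and $Y_k$ respectively, with speed at most $B+1$. Put $z=x(\tau)-y(\tau)$ and $z^\circ=x_i-Y_k$. Then $\|z\|\le2(B+1)$ and $\|z-z^\circ\|\le e:=3(B+1)/N$.

Apply (4) at $z^\circ$, and use (3) to replace $J(z^\circ)$ by $J(z)$:
$$\frac{d}{d\tau}\Psi(z)\le L\|z^\circ\|^\omega+4Bp\,e^{\omega-1}+4(B+1)\eta.$$
Since $\|z^\circ\|^\omega\le4\Psi(z)+2e^\omega$, Grönwall's inequality gives
$$\Psi(z(1))\le C\,(pN^{1-\omega}+\eta),$$
where $C\ge1$ depends only on $B$ and $L$. Choose $\eta=1/(64C)$ and $N=\lceil(64Cp)^{1/(\omega-1)}\rceil$. Then $\Psi(z(1))\le1/32$, so $\|z(1)\|\le1/4$.

**The decision.** Every coordinate of $\sigma x_K$ is at least $1$. Hence at least three quarters of the coordinates of $y(1)$ have sign $\sigma$, and an approximate mean of the signs recovers $\sigma$. The circuit has polynomial size and depth $O(N)$. This depth is constant for fixed $p>1$, and it is $O(p)$ for $p\ge2$. ∎

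### A.3 Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** For $0<h\le1/M$, the step $T_h(x)=x+hf(x)$ has coordinates
$$T_h(x)_j=\operatorname{median}\{x_j-10h,\ \mu_j,\ x_j+10h\},\qquad \mu_j=(1-hM)x_j+hM\Phi_j(x).$$
All three entries are $1$-Lipschitz in $\ell_\infty$, and so is their median. This proves (a).

For (b), take $h=1/K$ and $e=\|x-x^*\|_\infty$. Then $|\mu_j-x_j^*|\le(1-40h)e$, and $40h\le1$. The median lies between $\min\{\mu_j,x_j+10h\}$ and $\max\{\mu_j,x_j-10h\}$. Therefore
$$\|T_h(x)-x^*\|_\infty\le\max\{(1-40h)e,\ e-10h\}\le\max\{e,1/4\}-10h.$$
The perturbation adds at most $h$, and (b) follows by induction.

For (c), take $h=1/M$ and write $\Delta$ for differences between two inputs. Then $|\Delta(T_h)_j|\le\max\{|\Delta x_j|,|\Delta\Phi_j|\}$. Summing $p$-th powers shows that $T_h$ has Lipschitz constant at most $(1+\Lambda)^{1/p}\le1+\Lambda/p$ in $\ell_p$. The test in Appendix A.1 completes the proof. ∎

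**Proof of Theorem 2.** Push negations to the inputs and insert fan-in-one gates. The circuit then has literals in layer $0$ and its output $o$ in layer $d$, and each gate reads only the preceding layer. Each gate $g$ tests whether at least $k_g$ of its inputs are true. Let $\chi_g\in\{\pm1\}$ be its value on $w$.

Use one coordinate for each literal and gate. With $\varepsilon=1/(16d)$, define
$$\Phi_g(x)=\begin{cases}\frac34x_o+2\chi_g&\text{if $g$ is a literal},\\[2pt](1-\varepsilon)\cdot\big(\text{the $k_g$-th largest $x_{g'}$ over inputs $g'$ of $g$}\big)&\text{otherwise.}\end{cases}$$
This map is $(1-\varepsilon)$-Lipschitz in $\ell_\infty$. Order statistics commute with increasing affine maps, so induction over layers gives
$$x_g^*=(1-\varepsilon)^r\big(\tfrac34x_o^*+2\chi_g\big)\qquad\text{for $g$ in layer $r$}.$$
Put $\lambda=(1-\varepsilon)^d\in[15/16,1]$. Taking $g=o$ gives $\sigma x_o^*=2\lambda/(1-3\lambda/4)\in[6,8]$. It follows that $\sigma x_g^*\in[2,8]$ for every coordinate $g$.

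Apply Lemma 1 with $M=640d$. Part (a) gives nonexpansiveness. Since $\|x_0-x^*\|_\infty\le9$, part (b) gives $\|x_K-x^*\|_\infty\le1/4$. This proves claim (c) of the theorem and, by (1), acceptance.

For AND and OR gates the order statistic is a minimum or a maximum. For majority gates it is computed by sorting. The remaining arithmetic is a table, so a $\mathsf D^0$ model implements $f$. Finally, $\mathsf{Stable}_\infty(\mathsf D^0)\subseteq\mathsf{P/poly}$ by unrolling the sampler. ∎

### A.4 Proof of Theorem 3

We use a standard code, and include its construction for completeness.

**Lemma 2.** *Messages of length $\mathrm{poly}(m)$ have a binary code of length $R=\mathrm{poly}(m)$, with $16\mid R$, that $\mathsf{TC}^0$ circuits can encode and can decode from fewer than $R/16$ errors.*

*Proof.* View the message as a Boolean function on $H^v$, where $|H|=\lceil\log_2m\rceil$ and $v=O(\log m/\log\log m)$. Put $D=v|H|$, and embed $H$ in the smallest field $\mathbb F$ of characteristic two with more than $D+1$ elements. Write down, in binary, the values on $\mathbb F^v$ of the interpolating polynomial with individual degrees below $|H|$. This word has polynomial length.

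The value at $a$ is a fixed linear combination of the values at $a+\tau_0e,\dots,a+\tau_De$, for distinct nonzero $\tau_i$ and any direction $e$. Each of these points is uniform when $e$ is uniform. So a bitwise majority over all $e$ corrects any symbol error rate below $1/(2D+2)$, and hence any bit error rate below $(\log_2m)^{-3}$. Encoding and decoding use only parities and majorities.

To increase the radius, place a regular graph on the positions of the word, with degree at most $\log_2m$ and nontrivial normalized eigenvalues bounded by $\nu=(\log m)^{-\Omega(1)}$. A power of a constant-degree expander suffices. At each vertex, write the Hadamard encoding of the bits at its neighbors. Decode each block by exhaustive search, and recover each old bit by majority vote.

If the new error rate is below $\rho\le1/16$, the fraction of wrongly decoded blocks is below $4\rho\le1/4$. By the eigenvalue bound and Chebyshev's inequality, the fraction of wrong old bits is then below $64\nu^2\rho$. Constantly many repetitions reach radius $1/16$. Each adds constant depth and multiplies the length by a power of two between $16$ and $m$. ∎

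**The field.** By Theorem 1, it remains to simulate a layered majority circuit of depth $2\le d=O(p)$. For $r<d$, let $z_r$ list the values on $w$ of all gates in layers $1,\dots,r$, padded with zeros. Let $c_r\in\{\pm1\}^R$ be its codeword, and put $c_d=\sigma\mathbf 1$. Let $\psi(y)$ be the mean of the $R/16$ smallest entries of $y$.

The state has blocks $x^{(1)},\dots,x^{(d)}\in\mathbb R^R$. With $\varepsilon=1/(16d)$ and $\odot$ the coordinate-wise product, define
$$\Phi^{(1)}(x)=c_1,\qquad \Phi^{(r+1)}(x)=(1-\varepsilon)\,\psi(c_r\odot x^{(r)})_+\ c_{r+1}.$$
Take $K=M=640d$. Use the field of Lemma 1 for $t<1/2$, and afterwards use (2) with $I$ the last block.

**Stability.** The function $\psi$ is a minimum of means over sets of size $R/16$. Hence
$$|\psi(y)-\psi(y')|\le\|y-y'\|_\infty,\qquad R\,|\psi(y)-\psi(y')|^p\le16\|y-y'\|_p^p.$$
So $\Phi$ satisfies the hypotheses of Lemma 1 with $\Lambda=16$. The first phase is $O(d/p)$-stable and the second is $80d^{1/p}$-stable. Both constants are $O(1)$.

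**The run.** The fixed point has blocks $(1-\varepsilon)^{r-1}c_r$, so $\|x_0-x^*\|_\infty\le2$. By Lemma 1(b), the state at step $K/2$ is within $1/4$ of it. The broadcast conditions hold, and the model accepts.

**Circuit complexity.** To compute $\Phi^{(r+1)}(x)$, decode the signs of $x^{(r)}$. Test whether the result is $z_r$ by checking the padding and checking every gate against its listed inputs, all in parallel.

If the test passes, evaluate one more layer and compute $c_r$, $c_{r+1}$ and $\psi$. If it fails, at least $R/16$ entries of $c_r\odot x^{(r)}$ are nonpositive, so $\Phi^{(r+1)}(x)=0$. Both cases are in $\mathsf{TC}^0$. ∎

### A.5 Proof of Theorem 4

**The language.** Let $V$ and $d$ be the largest powers of two not exceeding $\sqrt m$ and $(\log_2m)^{1/3}$ respectively. Read a prefix of $w$ as the tables of maps $\pi_1,\dots,\pi_d:[V]\to[V]$. Put $s_0=1$ and $s_r=\pi_r(s_{r-1})$, and let $w\in\mathcal L$ exactly when $s_d=1$.

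For any $d\to\infty$ with $d\le\log V$, polynomial-size constant-depth circuits cannot decide whether a product of $d$ permutations of $[V]$ fixes $1$ (Ajtai, 1989; Beame et al., 1998). Thus $\mathcal L\notin\mathsf{AC}^0$.

**Parameters.** Set
$$\theta=\frac1{32d},\qquad q=\frac4{\theta^2},\qquad A=\frac{4q}\theta,\qquad K=2A^d,\qquad b=2\log_2K+\lceil c_0\rceil.$$
Then $b=O(d\log d)$ and $db=O(\log m)$.

By a Chernoff bound, there is a code $c:[V]\to\{0,\dots,q-1\}^R$ whose distinct words agree in at most $\theta^2R/2$ places, with $R=O(\theta^{-2}\log V)$ a power of two. Any word agrees in more than $\theta R$ places with fewer than $2/\theta$ codewords. Otherwise, inclusion–exclusion on $2/\theta$ agreement sets would give a union of size greater than $R$.

Define targets $\gamma_r=2\sum_{k=1}^rA^{-k}c(s_k)\in\mathbb R^R$. They satisfy
$$\|\gamma_d-\gamma_r\|_\infty\le\theta A^{-r}\qquad(0\le r\le d).\tag{5}$$

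**The field.** For $\alpha\in[0,1]^R$, let $G$ remove the first $\theta R$ units of mass:
$$G(\alpha)_j=\min\Big\{\alpha_j,\ \Big(\sum_{k\le j}\alpha_k-\theta R\Big)_+\Big\}.$$
This map is monotone, and its entries sum to $(\|\alpha\|_1-\theta R)_+$. Changing one entry at a time shows that it is nonexpansive in $\ell_1$.

The state is $(x,y)\in\mathbb R^R\times\mathbb R^R$. Starting from $\beta_0=\mathbf 1$, define for $r=1,\dots,d$
$$\phi_{r,j}=\big(1-A^r|x_j-\gamma_{r,j}|\big)_+,\qquad P_{r,j}=\operatorname{sgn}(\gamma_{r,j}-x_j)\,(\beta_{r-1,j}-\phi_{r,j})_+,$$
$$\alpha_{r,j}=\beta_{r-1,j}-|P_{r,j}|=\min\{\beta_{r-1,j},\phi_{r,j}\},\qquad \beta_r=G(\alpha_r).$$
Here $\beta_{r-1}$ is the supply reaching stage $r$, and $P_r$ is the pull exerted by that stage. The field has three phases:

- for $t<1/4$, it is $-\operatorname{clip}(K(x,y);4)$;
- for $1/4\le t<1/2$, it is $\big(\sum_rP_r,\ \sigma\beta_d\big)$;
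- for $t\ge1/2$, it is (2), with $I$ the block $y$.

Since $0\le\beta_r\le\alpha_r\le\beta_{r-1}$, we have $\sum_r|P_{r,j}|\le1$. So the field is $10$-bounded.

**Stability.** The first phase has a nonexpansive Euler step, and the last is $160$-Lipschitz in $\ell_1$. For the middle phase, write $\Delta$ for differences between two states.

With $\beta_{r-1,j}$ fixed, $P_{r,j}$ is nonincreasing and $A^r$-Lipschitz in $x_j$. With $x_j$ fixed, $|P_{r,j}|$ and $\alpha_{r,j}$ are nondecreasing in $\beta_{r-1,j}$ and sum to it. Changing these two arguments in turn gives $\kappa_{r,j}\in[0,A^r]$ and $E_{r,j}$ such that
$$\Delta P_{r,j}=-\kappa_{r,j}\Delta x_j+E_{r,j},\qquad |E_{r,j}|+|\Delta\alpha_{r,j}|\le|\Delta\beta_{r-1,j}|+\kappa_{r,j}|\Delta x_j|.$$
Sum over $j$ and $r$, using $\|\Delta\beta_r\|_1\le\|\Delta\alpha_r\|_1$ and $\Delta\beta_0=0$. With $\kappa_j=\sum_r\kappa_{r,j}\le K$, this gives
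$$\sum_r\|E_r\|_1+\|\Delta\beta_d\|_1\le\sum_j\kappa_j|\Delta x_j|.$$
After one Euler step, the $\ell_1$ distance is therefore at most
$$\sum_j\Big(1-\frac{\kappa_j}K\Big)|\Delta x_j|+\frac1K\sum_j\kappa_j|\Delta x_j|+\|\Delta y\|_1=\|\Delta x\|_1+\|\Delta y\|_1.$$
So the middle phase is nonexpansive, and the whole field is $160$-stable in $\ell_1$.

**The run.** The first phase involves no rounding and ends at the origin. We compare the middle phase with a reference sequence.

At $x=\gamma_d$, (5) gives $\phi_{r,j}\ge1-\theta$. For each $j$, the nondegenerate intervals $[\alpha_{r,j},\beta_{r-1,j}]$ then lie in $[1-\theta,1]$ and have disjoint interiors. Hence $\sum_r|P_{r,j}|\le\theta$. The value $\beta^*$ of $\beta_d$ at this point thus satisfies
$$\|\beta^*\|_1\ge(1-\theta-d\theta)R\ge15R/16.$$

The sequence $(\gamma_d,\ \sigma\beta^*i/K)$ starts within $\theta R$ of the origin in $\ell_1$. It obeys the Euler recursion up to an error of $\theta R/K$ per step. By (1) and the choice of $b$, the sampler's own error is at most $2\theta R/K$ per step.

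By nonexpansiveness, the two sequences differ by at most $2\theta R\le R/16$ after $K/4$ steps. At that time $\sigma\operatorname{mean}(y)\ge15/64-1/16>1/8$, and all coordinates have magnitude at most $1$. The broadcast phase therefore produces the correct verdict.

**Circuit complexity.** The first and last phases are in $\mathsf{AC}^0$, because $R$ is polylogarithmic. For the middle phase, we show that $x$ reveals every pointer on which the velocity depends.

Define the $r$-th digit of $x_j$ as the nearest integer to $A^rx_j/2$, reduced modulo $q$. If $\phi_{r,j}>0$, this digit equals $c(s_r)_j$, because $q\mid A$. Let $\mathcal S_r$ contain the elements of $[V]$ whose codewords agree with the $r$-th digits of $x$ in more than $\theta R$ places. These lists have fewer than $64d$ elements each, and $\mathsf{AC}^0$ circuits compute them all in parallel.

Let $k\le d$ be maximal with $s_r\in\mathcal S_r$ for all $1\le r\le k$. Guess $k$ and the positions of $s_1,\dots,s_k$ in their lists, which takes $O(d\log d)$ bits. Check the guess and its maximality against the tables $\pi_r$ in parallel.

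If $k=d$, all targets and $\sigma$ are now known. If $k<d$, then $s_{k+1}=\pi_{k+1}(s_k)$ is also known, and it is not in $\mathcal S_{k+1}$. In that case $\|\alpha_{k+1}\|_1\le\theta R$, so $\beta_{k+1}=0$. All later pulls and the velocity of $y$ then vanish.

It remains to evaluate the recursion over the known stages. Each $G(\alpha_r)$ has the form $(0,\dots,0,e_r,\alpha_{r,j_r+1},\dots,\alpha_{r,R})$, with $e_r\in F_b\cap[0,1]$. Guess all pairs $(j_r,e_r)$, which takes $O(d\log R+db)=O(\log m)$ bits.

Given this guess, the values $\alpha_{r,j}$ and $\beta_{r,j}$ at coordinate $j$ depend only on the numbers $\phi_{r,j}$ at that coordinate. These occupy $O(db)$ bits, so a table computes them. Check $\beta_r=G(\alpha_r)$ for all stages in parallel, using sums of at most $R$ numbers. By induction on $r$, every guess that passes gives the true values. Thus an $\mathsf{AC}^0$ model implements the field. ∎

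## B Proof of the Extension

We prove Proposition 1 by showing that constantly many implicit Euler steps certify the verdict. All norms are $\ell_\infty$.

Put $T(x)=x+f(x)/K$ and $\eta=1/16$, and take $c_0$ large enough that $(B+3)K\delta\le\eta$. Fix a constant integer $N$ with $(B+1)\sqrt{2/N}\le1/4$. If $K<N$, simulate the sampler directly. Assume from now on that $K\ge N$.

**The certificate.** With $y_0=x_0$, a certificate consists of grid points $y_1,\dots,y_N$ of norm at most $B+2$ such that
$$\|N(y_k-y_{k-1})-u(y_k,0)\|\le\eta\qquad(1\le k\le N).$$
A polynomial-size circuit checks these conditions.

**Existence.** The map $y\mapsto(KT(y)+Ny_{k-1})/(K+N)$ is a strict contraction. Its fixed point solves $N(y-y_{k-1})=f(y)$. Since $f$ is $2K$-Lipschitz, rounding this point leaves a residual of at most $3K\delta\le\eta$. Each rounded step has length at most $(B+1)/N$, so the points stay in the required box.

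**Soundness.** For any certificate there are errors $\|\zeta_k\|\le2\eta$ with
$$(K+N)y_k=KT(y_k)+Ny_{k-1}+\zeta_k.$$
By (1), the sampler satisfies $(K+N)x_i=KT(x_{i-1})+Nx_i+\xi_{i-1}$. Subtracting, the distances $a_{i,k}=\|x_i-y_k\|$ obey
$$a_{i,k}\le\frac{K\,a_{i-1,k}+N\,a_{i,k-1}+3\eta}{K+N}.$$

Run a random walk from $(i,k)=(K,N)$. At each move, decrease $i$ with probability $K/(K+N)$, and otherwise decrease $k$. Stop when either index is zero, which takes at most $K+N$ moves.

The quantity $Z=i/K-k/N$ is a martingale that starts at zero and has variance $1/(KN)$ per move. At the stopping point, $a_{i,k}\le(B+1)|Z|$. Therefore
$$a_{K,N}\le(B+1)\sqrt{\frac{K+N}{KN}}+3\eta\le\frac14+\frac3{16}<1.$$
So certificates exist for every input, and the first coordinate of $y_N$ has sign $\sigma$ in each of them. This places both $\mathcal L$ and its complement in $\mathsf{NP/poly}$. ∎
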